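\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\I{\mathbb{I}}
\def\F{\mathcal{F}}
\def\mstep{\bar{\mathrm{g}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{The exact convergence threshold for stochastic approximation
with multiplicative step size adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the algorithm $x_t=x_{t-1}-\gamma_{t-1}y_t$,
$y_t=\varphi(x_{t-1})+\xi_t$, in which the step size is multiplied by
$u>1$ (up to a cap) when two successive measurements have the same sign,
and by $d<1$ otherwise. Plakhov and Cruz gave one condition for
convergence and one for divergence, and left open a range of parameters
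that always includes $ud=1$. For noise without atoms, and under mild
conditions on $\varphi$ or on the noise, we find the exact threshold and
prove a.s.\ divergence at the threshold itself. In particular, if
$|\varphi|\to\infty$ at infinity, the algorithm converges if and only if
$ud<1$, however asymmetric the noise is. The convergence is geometric,
and we compute its exponent. Some regularity is indispensable: we
construct a smooth $\varphi$ and a symmetric noise without atoms for which
the algorithm converges at $ud=1$ with probability close to one. We also
obtain the exact threshold and the rate for gradient fields in $\R^n$.
\end{abstract}

\section{Introduction}

Suppose that a zero of a function $\varphi:\R\to\R$ has to be found from
noisy measurements. The Robbins--Monro method \cite{RM} computes
\begin{equation}\label{alg1}
x_t=x_{t-1}-\gamma_{t-1}y_t,\qquad y_t=\varphi(x_{t-1})+\xi_t,
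\qquad t=1,2,\ldots,
\end{equation}
where $\xi_t$ are the errors and the step sizes $\gamma_t$ are fixed in
advance. Kesten \cite{K} proposed to reduce the step only when $y_t$
changes sign. His rule was extended to several dimensions in \cite{DJ},
and rules that may also enlarge the step were analysed in \cite{PC04,C}.
In all these works $\sum\gamma_t=\infty$. Training methods for neural
networks \cite{SA,RB} change the step much faster, by constant factors.
Plakhov and Cruz \cite{PC} studied such a rule in the presence of noise:
\begin{equation}\label{alg2}
\gamma_t=\begin{cases}
\min\{u\gamma_{t-1},\mstep\}&\text{if }y_{t-1}y_t>0,\\
d\gamma_{t-1}&\text{if }y_{t-1}y_t\le0,
\end{cases}\qquad t=2,3,\ldots,
\end{equation}
with $0<d<1<u$ and $\gamma_0,\gamma_1\in(0,\mstep]$.

To describe their result, put
\[
\kappa=\frac{\ln(1/d)}{\ln(u/d)},\qquad
k(v)=\P\big((v+\xi_1)(v+\xi_2)>0\big).
\]
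For noise without atoms, the theorem of \cite{PC} says that $x_t$
diverges a.s.\ if $\kappa<1/2$, that is, if $ud>1$, and that it converges
a.s.\ to a point of $\{x:k(\varphi(x))\le\kappa\}$ if $\kappa>k(0)$. The
range $1/2\le\kappa\le k(0)$ is left open in \cite[Remark~3]{PC}. It
reduces to the case $ud=1$ when the noise has median zero, and is a whole
interval otherwise. It is also suggested there that the convergence is
geometric. We are not aware of later progress on these questions.

We show that, under mild conditions, the threshold is
\[
k_*=\inf_x k(\varphi(x)).
\]
The algorithm converges a.s.\ for $\kappa>k_*$ and diverges a.s.\ for
$\kappa\le k_*$. The limit satisfies the strict inequality
$k(\varphi(x))<\kappa$, which gives geometric convergence with an explicit
exponent (Theorem~1). The statements about the boundary case need a weak
regularity assumption, and they are false without it: under the
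hypotheses of \cite{PC} alone, both convergence and divergence occur at
$ud=1$ (Theorem~2). Finally, the threshold and the rate carry over to
several dimensions (Theorem~3).

\section{Assumptions and statement of the main results}

We make the following assumptions.
\begin{description}
\item[A1] $\xi_{t+1}$ is independent of the $\sigma$-algebra $\F_t$
generated by $x_i,\gamma_i,\xi_i$, $i\le t$.
\item[A2] The $\xi_t$ have a common law, with $\E\xi_t=0$ and
$\E\xi_t^2=S<\infty$.
\item[A3] This law has no atoms, and its support contains a neighborhood
of $0$.
\item[A4] $\varphi\in C^1(\R)$ and $M:=\sup|\varphi'|<\infty$.
\item[A5] $\mstep<2/M$.
\item[A6] For some $R>0$, one has $x\varphi(x)>0$ for $|x|\ge R$, and
$\inf_{|x|\ge R}\varphi^2(x)>\mstep MS/(2-\mstep M)$.
\end{description}
These are the assumptions of the theorem in \cite{PC}, except that atoms
are excluded everywhere and not only at $0$. We do not assume that
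$\P(\xi_1>0)=1/2$.

Put $G(v)=\E\sign(v+\xi_1)$ and $\mu(x)=G(\varphi(x))$. The function $G$
is continuous and nondecreasing, and $k=(1+G^2)/2$. With
$a=\frac12\ln(u/d)$ and $b=\frac12\ln(ud)$, define
\[
\Lambda(x)=b+a\mu^2(x)=\big(k(\varphi(x))-\kappa\big)\ln(u/d),\qquad
W=\{x:\Lambda(x)<0\}.
\]
If all measurements were made at $x$ and there were no cap, $\Lambda(x)$
would be the mean increment of $\ln\gamma_t$. The set $W$ is open, and it
is nonempty exactly when $\kappa>k_*$. Where $\Lambda$ vanishes, the
behavior of the step size depends on the small correlation between
successive signs that is caused by the motion of $x_t$. The next
assumption controls this correlation. Recall that $\mu$ has finite
$p$-variation on an interval if the sums $\sum_i|\mu(z_{i+1})-\mu(z_i)|^p$
over finite increasing sequences in that interval are bounded.

\begin{description}
\item[A7] All but countably many zeros of $\Lambda$ have a neighborhood on
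which $\mu$ has finite $p$-variation for some $p<\infty$.
\end{description}

\begin{remark}\label{remA7}
A7 holds for all $u,d$ in each of the following cases: $\varphi$ is
piecewise monotone; $\varphi'$ has at most countably many zeros; the
distribution function of $\xi_1$ is H\"older continuous (for example,
$\xi_1$ has a bounded density). In the first two cases take $p=1$, and in
the third the reciprocal of the H\"older exponent. If $ud=1$ and
$\P(\xi_1>0)=1/2$, then $\Lambda$ and $\varphi$ have the same zeros, so A7
also holds whenever $\varphi$ has at most countably many zeros.
\end{remark}

If the noise is bounded on one side, the process may be unable to reach
$W$. We call a half-line a \emph{trap} if it has the form $(-\infty,x]$
with $\mu(x)=1$, or $[x,\infty)$ with $\mu(x)=-1$. Divergence means the
absence of a finite limit.

\begin{theorem}
Assume A1--A6.

(a) Let $\kappa>k_*$. Then $\{x_t\}$ converges a.s., provided that at
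least one of the following conditions holds:
\begin{itemize}
\item[(i)] $\kappa>k(0)$;
\item[(ii)] the support of $\xi_1$ is $\R$;
\item[(iii)] $\varphi$ is nondecreasing;
\item[(iv)] $x(\varphi(x)+m)>0$ for all large $|x|$, where $m$ is a median
of $\xi_1$;
\item[(v)] $\mstep\le1/M$ and $W$ meets every trap.
\end{itemize}

(b) If $\kappa\le k_*$ and A7 holds, then $\{x_t\}$ diverges a.s.

(c) If A7 holds, then a.s.\ on the event that $\{x_t\}$ converges, its
limit $x_\infty$ belongs to $W$ and
\begin{equation}\label{rate}
\lim_{t\to\infty}\frac{\ln\gamma_t}{t}
=\limsup_{t\to\infty}\frac{\ln|x_t-x_\infty|}{t}=\Lambda(x_\infty)<0.
\end{equation}
\end{theorem}

Case (i) is the convergence theorem of \cite{PC}, and (b) with the strict
inequality $\kappa<k_*$ follows from \cite[Lemma~2]{PC}.

Under (iv) the function $\varphi$ takes the value $-m$, so $k_*=1/2$.
This gives the following statement.

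\begin{corollary}
Assume A1--A7 and condition (iv), which is automatic if
$\P(\xi_1>0)=1/2$ or if $|\varphi(x)|\to\infty$ as $|x|\to\infty$.

(a) If $ud<1$, then $\{x_t\}$ converges a.s., at the rate \eqref{rate}.

(b) If $ud\ge1$, then $\{x_t\}$ diverges a.s.
\end{corollary}

\begin{remark}
Let A1--A7 hold and $\mstep\le1/M$. Then the algorithm converges a.s.\
from all initial data if and only if $W$ is nonempty and meets every trap.
Indeed, the maps $x\mapsto x-\gamma(\varphi(x)+\xi)$ are then
nondecreasing, so a.s.\ the process never leaves a trap. By (c), it cannot
converge in a trap that misses $W$.
\end{remark}

\begin{remark}
For $k_*<\kappa<k(0)$ the closure of $W$ contains no zero of $\varphi$.
In this range the algorithm therefore converges to a point separated from
the zeros. In the setting of the corollary, letting $\kappa$ decrease to
$1/2$ forces $-\varphi(x_\infty)$ towards the medians of the noise.
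\end{remark}

Assumption A7 cannot be dropped from (b) or (c), even for symmetric noise.

\begin{theorem}
Let $ud=1$ and $0<\eps<1$. There exist $\varphi\in C^\infty(\R)$, a
symmetric law of $\xi_1$ with support $[-1,1]$, a number $\mstep$ and
nonrandom initial data such that A1--A6 hold and $\{x_t\}$ converges to a
zero of $\varphi$ with probability at least $1-\eps$.
\end{theorem}

Now let $x_t,\xi_t\in\R^n$, and read the products in \eqref{alg2} and in
the definition of $k$ as scalar products. Define $k_*$,
$\Lambda=(k\circ\varphi-\kappa)\ln(u/d)$ and $W$ as before.

\begin{theorem}
Let $\varphi=\nabla f$ be $M$-Lipschitz on $\R^n$, with $f\ge0$. Assume
A1, A2, A5 and the second inequality of A6, where $S=\E|\xi_1|^2$. Let
$\xi_1$ have support $\R^n$, and suppose that for some $C_0$ and
$\alpha\in(0,1]$,
\begin{equation}\label{slab}
\P(|\langle e,\xi_1\rangle-v|\le h)\le C_0h^\alpha
\qquad\text{for all }|e|=1,\ v\in\R,\ h>0 .
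\end{equation}
If $\kappa>k_*$, then a.s.\ $\{x_t\}$ converges to a point of $W$ and
\eqref{rate} holds. If $\kappa\le k_*$, then $\{x_t\}$ diverges a.s. For
every nondegenerate Gaussian noise, $\kappa>k_*$ is equivalent to $ud<1$.
\end{theorem}

\begin{remark}
We do not treat noise with atoms. For such noise the gap in the theorem
of \cite{PC} remains open.
\end{remark}

\section{Proof of Theorem 1}

The theorem follows from eight lemmas. Lemmas 4--6, which exclude limits
with $\Lambda=0$, are the main step. Lemmas 1, 3(a), 7 and 8 develop ideas
of \cite{PC}: the sign of the drift of $\ln\gamma_t$ at the limit, capture
of the process where this drift is negative, the use of a primitive of
$\varphi$, and reduction of the step by alternating signs. The correction
of $\ln\gamma_t$ below is the usual Poisson equation device \cite{BMP}, and
the use of Lyapunov functions for processes with vanishing drift goes back
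to Lamperti \cite{La}.

Write $\E_t$ for expectation given $\F_t$. By A3, $s_t=\sign y_t$ equals
$\pm1$ a.s. The triple $(x_t,\gamma_t,s_t)$, $t\ge1$, is a homogeneous
Markov chain. When we start it from a given state, we count time from $0$.
We have $\E_ts_{t+1}=\mu(x_t)$, and
\begin{equation}\label{log}
\ln\gamma_{t+1}-\ln\gamma_t=b+as_ts_{t+1}\qquad
\text{if }\gamma_t\le\mstep/u.
\end{equation}

\begin{lemma}
A.s.\ on the event that $x_t$ converges to some $x_\infty$, one has
$\gamma_t\to0$ and $t^{-1}\ln\gamma_t\to\Lambda(x_\infty)\le0$. If
$\Lambda(x_\infty)<0$, then \eqref{rate} holds.
\end{lemma}

\begin{proof}
The distribution function of $\xi_1$ is uniformly continuous, so
$\P(|y_{t+1}|\ge c\mid\F_t)\ge1/2$ for some constant $c>0$. By the
conditional Borel--Cantelli lemma, if $\gamma_t\ge\eps$ infinitely often,
then $|x_{t+1}-x_t|\ge c\eps$ infinitely often. Hence convergence implies
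$\gamma_t\to0$, and \eqref{log} applies for large $t$.

By the strong law for bounded martingale differences, the averages of
$s_{t+1}-\mu(x_t)$ and of $s_t(s_{t+1}-\mu(x_t))$ tend to $0$. So the
averages of $s_t$ tend to $\mu(x_\infty)$, and those of $s_ts_{t+1}$ tend
to $\mu^2(x_\infty)$. Thus $t^{-1}\ln\gamma_t\to\Lambda(x_\infty)$, and
this number is nonpositive because $\gamma_t\le\mstep$.

Finally, $|x_t-x_\infty|\le\sum_{i\ge t}\gamma_i|y_{i+1}|$, and
$|y_i|\le i$ for large $i$. In the other direction,
$|x_t-x_\infty|+|x_{t+1}-x_\infty|\ge c\gamma_t$ infinitely often. These
two bounds give \eqref{rate}.
\end{proof}

Fix $z\in\R$ and $r\in(0,1]$, and let $\pi$ be the nearest point
projection onto $[z-r,z+r]$. The \emph{local process} is defined by
\eqref{alg1}, \eqref{alg2} with $\varphi\circ\pi$ in place of $\varphi$
and with no cap. It agrees with the original process as long as
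$|x_t-z|\le r$ and $\gamma_t\le\mstep/u$. For the local process put
\[
\mu_t=\mu(\pi x_t),\qquad \Gamma_t=\gamma_te^{a\mu(z)s_t},\qquad
\Delta_t=\ln(\Gamma_{t+1}/\Gamma_t).
\]
Then $e^{-a}\le\Gamma_t/\gamma_t\le e^a$, and
\begin{align}
\Delta_t&=b+a(s_t+\mu(z))s_{t+1}-a\mu(z)s_t,\label{Delta}\\
\E_t\Delta_t&=\Lambda(z)+a(s_t+\mu(z))(\mu_t-\mu(z)).\label{drift}
\end{align}
Below, the positive constants $c,C$ may depend on $z$ and on the exponent
$\beta$, but not on $r$ or on the initial state. For instance,
$|\Delta_t|\le C$ and $\E_ty_{t+1}^2\le C$. The phrase ``for small $r$''
means for all $r$ below a bound that does not depend on the initial state.

\begin{lemma}
(a) If $\Lambda(z)<0$, there are $\beta\in(0,1]$ and $c>0$ such that
$\E_t\Gamma_{t+1}^\beta\le(1-c)\Gamma_t^\beta$ for small $r$.

(b) If $\Lambda(z)\ge0$, then for every $\beta>0$ there is $c>0$ such
that $\E_t\Gamma_{t+1}^\beta\ge(1+c)\Gamma_t^\beta$ for small $r$. For
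such $r$, every $\eta>0$ and $\tau_\eta=\inf\{t:\gamma_t\ge\eta\}$, the
local process satisfies
\begin{equation}\label{green}
\E\sum_{t<\tau_\eta}\gamma_t^\beta\le C\eta^\beta .
\end{equation}
\end{lemma}

\begin{proof}
For each value of $s_t$, the quantity $\E_te^{\beta\Delta_t}$ is an affine
function of $\mu_t$, and $\mu_t\to\mu(z)$ uniformly as $r\to0$. So it is
enough to compare this quantity with $1$ when $\mu_t=\mu(z)$, in which
case $\E_t\Delta_t=\Lambda(z)$. If $\Lambda(z)<0$, it is less than $1$ for
small $\beta$. If $\Lambda(z)>0$, it exceeds $1$ by Jensen's inequality.
If $\Lambda(z)=0$, then $|\mu(z)|<1$, because $a+b=\ln u>0$. Hence
\eqref{Delta} is not constant, and Jensen's inequality is strict.

For \eqref{green} we may assume $\gamma_0<\eta$. Summing the inequality in
(b) gives
$c\,\E\sum_{i<t\wedge\tau_\eta}\Gamma_i^\beta\le
\E\Gamma^\beta_{t\wedge\tau_\eta}\le(e^au\eta)^\beta$ for every $t$.
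\end{proof}

\begin{lemma}
The original process has the following properties.

(a) If $\Lambda(z)<0$, there is $\eps>0$ such that from every state with
$|x-z|<\eps$ and $\gamma<\eps$ it converges with probability at least
$1/2$.

(b) If $\Lambda(z)\ge0$, there is $\eps>0$ such that from every state with
$|x-z|<\eps$, with probability at least $1/2$, it either converges or
visits a state with $|x-z|\le1$ and $\gamma\ge\eps$.
\end{lemma}

\begin{proof}
(a) Take $\beta$ and $r$ from Lemma 2(a). Since $\beta\le1$, the local
process satisfies
\[
\E\Big(\sum_t\gamma_t(1+|y_{t+1}|)\Big)^\beta
\le\sum_t\E\big[\gamma_t^\beta(1+|y_{t+1}|)^\beta\big]\le C\eps^\beta .
\]
If $\eps<r/2$ is small, then with probability at least $1/2$ the series
on the left is less than $\min\{r/2,\mstep/u\}$. On this event the local
process converges and coincides with the original one.

(b) Take $r$ from Lemma 2(b) with $\beta=1$. By \eqref{green}, the local
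process satisfies $\E\sum_{t<\tau_\eps}|x_{t+1}-x_t|\le C\eps$. If
$\eps<\min\{r/2,\mstep/u\}$ is small, then with probability at least $1/2$
this sum is at most $r/2$. On this event the two processes coincide up to
time $\tau_\eps$. They converge if $\tau_\eps=\infty$, and otherwise the
state at time $\tau_\eps$ is as required.
\end{proof}

In the next three lemmas $\Lambda(z)=0$, and the process is the local one.
For a $1$-Lipschitz function $D\ge0$ write $D_t=D(x_t)$.

\begin{lemma}
There is $N\ge1$ such that, for small $r$ and all such $D$, the variables
$Q_t=\sqrt{\Gamma_t}+\sqrt{D_t}$ satisfy $\E_t(Q_t/Q_{t+1})\le1$ whenever
$D_t\ge N\Gamma_t$.
\end{lemma}

\begin{proof}
Put $\delta=\sqrt{\Gamma_t/D_t}\le N^{-1/2}$ and $X=Q_{t+1}/Q_t-1$. Then
\[
X=\frac{\delta(e^{\Delta_t/2}-1)+\zeta}{1+\delta},\qquad
\zeta=\sqrt{D_{t+1}/D_t}-1,
\]
and $|\zeta|\le|D_{t+1}-D_t|/D_t\le C\delta^2|y_{t+1}|$. Hence
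$\E_tX^2\le C\delta^2$, and Lemma 2(b) with $\beta=1/2$ gives
$\E_tX\ge c\delta-C\delta^2$. Since $Q_{t+1}\ge\sqrt{\Gamma_{t+1}}$, we
always have $1+X\ge c\delta$. For large $N$, the event $X<-1/2$ requires
$|\zeta|\ge1/4$, so by Chebyshev's inequality its conditional probability
is at most $C\delta^4$. On this event $X^2/(1+X)\le C/\delta$. Therefore
\[
\E_t\frac1{1+X}=1-\E_tX+\E_t\frac{X^2}{1+X}\le1-c\delta+C\delta^2,
\]
which is at most $1$ if $N$ is large.
\end{proof}

Fix this $N$. Call the time $t$ \emph{far} if $D_t\ge N\Gamma_t$, and
\emph{near} otherwise. Put
\[
B_t=\sqrt{\Gamma_t}+\sqrt{\max\{D_t,N\Gamma_t\}} .
\]
We have $B_t\ge Q_t$, with equality at far times, and
$B_t\ge(1+\sqrt N)\sqrt{\Gamma_t}$, with equality at near times. So
\begin{align}
\E_t(B_t/B_{t+1})&\le1&&\text{if $t$ is far},\label{far}\\
\ln(B_{t+1}/B_t)&\ge\Delta_t/2&&\text{if $t$ is near}.\label{near}
\end{align}

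\begin{lemma}
There is $\theta\in(0,1]$ such that, for small $r$ and all $w\in\R$,

(a) $\P(x_t\to w\text{ and }\gamma_t\to0)=0$;

(b) $\E\sum_t\gamma_t^{-\theta/2}\,\I(|x_t-w|<N\Gamma_t)\le
C\gamma_0^{-\theta/2}$, where $C$ does not depend on $w$.
\end{lemma}

\begin{proof}
Take $D(x)=|x-w|$. Since $|\mu(z)|<1$ and there are no atoms, the support
of $\varphi(z)+\xi_1$ contains two positive and two negative points. Call
them targets. Let $\ell$ be the least distance between two of the five
points consisting of the targets and $0$, and let $\eps=(1-d)\ell/4$. If
$Mr\le\eps/2$, each measurement lies within $\eps$ of any prescribed
target with conditional probability at least some $c_0>0$.

At time $t$, prescribe targets for the next $T$ measurements, with
alternating signs beginning with $-s_t$. If all are met within $\eps$,
then $\gamma_{t+j}=d^j\gamma_t$ for $j\le T$, and $x_{t+T}$ is within
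$\eps\gamma_t/(1-d)=\ell\gamma_t/4$ of the point obtained from the exact
targets. Changing only the first target, to the other one of the same
sign, moves that point by at least $\ell\gamma_t$. So one of the two
choices guarantees
$D_{t+T}\ge\ell\gamma_t/4=\ell d^{-T}\gamma_{t+T}/4$. Consequently, for a
large $T$ not depending on $r$ or $w$, the event
\[
A=\big\{\sqrt{D_{t+T}}\ge2(1+\sqrt N)\sqrt{\Gamma_{t+T}}\big\}
\]
has conditional probability at least $c_0^T$.

If $t$ is near, then
\[
\ln\frac{B_{t+T}}{B_t}\ge Z:=\frac12\sum_{j=0}^{T-1}\Delta_{t+j}
+\I(A)\ln2 .
\]
Here $|Z|\le C$, and \eqref{drift} gives $\E_tZ\ge\frac12c_0^T\ln2$ for
small $r$. Hence there are $\theta\in(0,1]$ and $c>0$, not depending on
$r$ or $w$, such that $\E_tB_{t+T}^{-\theta}\le(1-c)B_t^{-\theta}$. If $t$
is far, then $\E_tB_{t+1}^{-\theta}\le B_t^{-\theta}$ by \eqref{far} and
Jensen's inequality.

Put $t_0=0$, and let $t_{j+1}$ be $t_j+T$ if $t_j$ is near and $t_j+1$ if
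it is far. Then $B_{t_j}^{-\theta}$ is a positive supermartingale. It has
a finite limit a.s., which proves (a). Moreover,
\[
c\,\E\sum_jB_{t_j}^{-\theta}\,\I(t_j\text{ is near})\le B_0^{-\theta}
\le C\gamma_0^{-\theta/2}.
\]
Every near time $t$ lies in a block $[t_j,t_j+T)$ with $t_j$ near, and
there $\gamma_t^{-\theta/2}\le CB_{t_j}^{-\theta}$. This proves (b).
\end{proof}

\begin{lemma}
Suppose that $\mu$ has finite $p$-variation on a neighborhood of $z$, and
let $K=\{x\in[z-r,z+r]:\Lambda(x)=0\}$. For small $r$, the probability
that $\gamma_t\to0$ and $x_t$ converges to a point of $K$ is zero.
\end{lemma}

\begin{proof}
We may assume that $p>1$ and that the neighborhood is a closed interval
$[z',z'']$ containing $[z-r,z+r]$. Let $V(x)$ be the supremum of the sums
$\sum|\mu(z_{i+1})-\mu(z_i)|^p$ over $[z',x]$. Then
$|\mu(x')-\mu(x)|^p\le V(x')-V(x)$ for $x<x'$. So the finite
Lebesgue--Stieltjes measure $\nu$ of $V$ satisfies
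$|\mu(x')-\mu(x)|^p\le\nu([x,x'])$. On $K$ we have $\mu^2=\mu^2(z)$, and
hence $\mu=\mu(z)$ there if $r$ is small.

Take $D=\min\{1,\dist(\cdot,K)\}$, $\eta=e^{-a}/N$ and $\tau=\tau_\eta$.
By the Markov property it suffices to assume $\gamma_0<\eta$ and to prove
the claim on the event $\tau=\infty$. Let
$J_t=(x_t-N\Gamma_t,\,x_t+N\Gamma_t)$. If $t<\tau$ is near, then
$D_t<N\Gamma_t<1$. So $J_t$ contains a point of $K$, and therefore also
$\pi x_t$. This gives $|\mu_t-\mu(z)|\le\nu(J_t)^{1/p}$. By \eqref{drift}
and \eqref{near},
\begin{equation}\label{almost}
\E_t\ln(B_{t+1}/B_t)\ge-\omega_t,\qquad\text{where }
\omega_t=a\,\nu(J_t)^{1/p}.
\end{equation}
At far times \eqref{almost} follows from \eqref{far} and Jensen's
inequality.

Put $\beta=\theta/(2(p-1))$, and take $r$ small enough for \eqref{green}
to hold with this $\beta$. By Young's inequality,
\[
\nu(J_t)^{1/p}=\big(\gamma_t^{-\theta/2}\nu(J_t)\big)^{1/p}
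\big(\gamma_t^\beta\big)^{1-1/p}
\le\gamma_t^{-\theta/2}\nu(J_t)+\gamma_t^\beta .
\]
Integrating Lemma 5(b) against $\nu(dw)$ and using \eqref{green}, we get
$\E\sum_{t<\tau}\omega_t<\infty$. Since $B_{t\wedge\tau}\le C$, the
submartingale $\ln B_{t\wedge\tau}+\sum_{i<t\wedge\tau}\omega_i$ is
bounded above by an integrable variable, and so has a finite limit a.s.
Thus $B_t$ does not tend to $0$ on the event $\tau=\infty$, which proves
the lemma.
\end{proof}

We return to the original process.

\begin{lemma}
A.s.\ either $\{x_t\}$ converges or $|x_t|\le R$ infinitely often.
\end{lemma}

\begin{proof}
By A6, $\varphi$ has a primitive $f\ge0$. If $|x_t|>R$, Taylor's formula
and A2, A4--A6 give
\begin{align*}
f(x_t)-\E_tf(x_{t+1})
&\ge\gamma_t\big[(1-M\mstep/2)\varphi^2(x_t)-M\mstep S/2\big]\\
&\ge c\gamma_t\varphi^2(x_t)\ge c'\,\E_t|x_{t+1}-x_t|,
\end{align*}
with $c,c'>0$. The last step uses
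$\E_t|y_{t+1}|\le|\varphi(x_t)|+\sqrt S$ and the lower bound on
$|\varphi(x_t)|$. So, from any state, the path up to the first visit to
$[-R,R]$ has finite expected length. Apply this at every time $t$.
\end{proof}

A \emph{control} for a given initial state is a finite sequence of points
of the support of $\xi_1$ which, when used as the errors, makes all the
measurements nonzero.

\begin{lemma}
Under the hypotheses of Theorem 1(a), for every initial state there is
$z\in W$ with the following property: for each $\eps>0$, some control leads
to a state with $|x-z|<\eps$ and $\gamma<\eps$.
\end{lemma}

\begin{proof}
Call a number $v$ \emph{good} if $k(v)<\kappa$ and the support of $\xi_1$
accumulates at $-v$ from both sides. If $k(0)<\kappa$, then $0$ is good by
A3. If $k(v_1)<\kappa\le k(0)$, there is a good $v$ strictly between $v_1$
and $0$. Indeed, between these points $G$ takes uncountably many values of
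modulus less than $\sqrt{2\kappa-1}$, and all but countably many of them
are taken only once.

\emph{Step 1: approaching $W$.} We find a good $v$ and a point $z$ with
$\varphi(z)=v$ that controls can approach arbitrarily closely. Such a $z$
belongs to $W$. In case (ii) any $z\in W$ will do, and one step suffices.

In the other cases we use the constant error $-v$, which gives the orbit
$x_{t+1}=x_t-\gamma_t\psi(x_t)$ with $\psi=\varphi-v$. First we choose $v$
so that this orbit is bounded. If $k(0)<\kappa$, take $v=0$. Otherwise, in
case (iii) take a good $v$ strictly between $0$ and $\varphi(w)$ for some
$w\in W$, and in case (iv) take one between $0$ and $-m$. For each of
these choices, $x\psi(x)>0$ for large $|x|$. So $\psi$ has a zero $z_0$,
and $0<\psi(x)/(x-z_0)\le M$ for large $|x|$. By A5, a step from such an
$x$ does not increase $|x-z_0|$. Hence the orbit is bounded.

There remains case (v) with $k(0)\ge\kappa$. Since $\kappa>1/2$, we have
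$G(0)\ne0$, and by symmetry we may assume $G(0)>0$. Then $\varphi<0$ on
$W$. We first arrange that $x\ge w$ for some $w\in W$. If this fails at
the start, then $x\le\inf W$. Since every trap meets $W$, we have $\mu<1$
on $(-\infty,\inf W]$, and hence on $[x,w]$ for some $w\in W$. So some
point $\xi$ of the support satisfies $\varphi+\xi<0$ on $[x,w]$. When this
error is repeated, the step size decreases at most once, and the process
passes $w$ after finitely many steps. Now take a good
$v\in(\varphi(w),0)$. The maps $x\mapsto x-\gamma\psi(x)$ are
nondecreasing, and $\psi(w)<0<\psi(R')$ for all $R'\ge R$. So they preserve
each interval $[w,R']$, and again the orbit is bounded.

If the orbit hits a zero of $\psi$, we stop there. Suppose it does not.
When $\gamma_t<1/M$, the numbers $\psi(x_t)$ and $\psi(x_{t+1})$ have the
same sign, so $\gamma_{t+2}\ge\gamma_{t+1}$. When $\gamma_t\ge1/M$, we
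have $\gamma_{t+2}\ge d^2/M$. Thus $\inf\gamma_t>0$. Each step decreases a
primitive of $\psi$ by at least $(1-M\mstep/2)\gamma_t\psi^2(x_t)$, so
$\psi(x_t)\to0$. Any accumulation point of the orbit can be taken as $z$.

\emph{Step 2: reducing the step size.} Given $T$, choose positive numbers
$\delta_T,\ldots,\delta_1$, in this order, such that
$5\delta_j\le\delta_{j+1}$ and $-v+(-1)^j\delta_j$ is in the support. Here
$\delta_T$ can be arbitrarily small. By Step 1 we can reach a point with
$|x-z|<\eps/2$ and $|\varphi(x)-v|<\delta_1$. Then apply the errors
$-v+(-1)^j\delta_j$, $j=1,\ldots,T$. If $|\varphi-v|<\delta_j$ before the
$j$th step, the measurement has sign $(-1)^j$ and modulus less than
$2\delta_j$. After the step, $|\varphi-v|<5\delta_j$ by A5. So the signs
alternate, the final step size is at most $d^{T-1}\mstep$, and the total
displacement is at most $3\mstep\delta_T$. Take $T$ large and $\delta_T$
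small.
\end{proof}

\begin{proof}[Proof of Theorem 1]
(a) Let $H(x,\gamma,s)$ be the probability of convergence from the state
$(x,\gamma,s)$. By Lemmas 8 and 3(a), from each state some control leads
into an open set on which $H\ge1/2$. All measurements along the control
are nonzero, so the same set is reached from all nearby states with all
nearby errors. These errors have positive probability. Hence $H$ is
bounded away from zero on compact subsets of
$\R\times(0,\mstep]\times\{\pm1\}$. Lemma 3 now shows that every $z$ has a
neighborhood on which $H$ is bounded away from zero, uniformly in $\gamma$
and $s$. By compactness, $\inf\{H:|x|\le R\}>0$. By L\'evy's zero--one
law, $H(x_t,\gamma_t,s_t)\to0$ a.s.\ on the event of divergence. By
Lemma 7, this event has probability zero.

(c) By Lemma 1, it suffices to exclude limits with $\Lambda(x_\infty)=0$.
Apart from a countable set, the zeros of $\Lambda$ are covered by the open
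intervals $(z-r,z+r)$ given by Lemma 6, and hence by countably many of
them. If $x_\infty$ lies in one of these intervals, then, since
$\gamma_t\to0$, the process coincides from some time on with the
corresponding local process. Lemma 6, applied at each possible starting
time, shows that $x_\infty$ is a.s.\ not a zero of $\Lambda$ in that
interval. Each remaining zero $z$ is excluded in the same way by
Lemma 5(a) with $w=z$.

(b) If $\kappa\le k_*$, then $W$ is empty, so (b) follows from (c).
\end{proof}

\section{Proof of Theorem 2}

We first prescribe a sign process with a small negative correlation. Then
we choose the noise so that the position $x_t$ determines the sign of the
last large error. This lets a fixed function $\varphi$ produce the
prescribed correlation.

\medskip
\emph{Step 1: signs and step sizes.} Let $\sigma_t$ be fair signs and
$U_t$ uniform on $(0,1)$, all independent. Put $c_n=(n+64)^{-1/3}$, so
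$c_0=1/4$. Call step $t$ \emph{long} if $U_t>1/2$, and let $n_t$ be the
number of long steps up to time $t$. Put $e_0=1$ and
\[
e_t=\begin{cases}-\sigma_t&\text{if step $t$ is long},\\
e_{t-1}&\text{otherwise},\end{cases}\qquad
s_t=\begin{cases}\sigma_t&\text{if }U_t>c_{n_{t-1}},\\
e_{t-1}&\text{otherwise}.\end{cases}
\]
Let $\gamma_1=\gamma_0$ and $\gamma_{t+1}=\gamma_tu^{s_ts_{t+1}}$ for
$t\ge1$. Conditioning on $(\sigma_i,U_i)$, $i\le t$, we get
\[
\E_t[s_ts_{t+1}]=c_{n_t}s_te_t,\qquad
\E_t[c_{n_{t+1}}s_{t+1}e_{t+1}]=-\tfrac12c_{n_t+1}+c_{n_t}^2 .
\]
A martingale with bounded increments is a.s.\ $o(t^{2/3})$, and
$n_t/t\to1/2$. Hence $t^{-2/3}\ln\gamma_t$ tends to a negative constant,
and $\sum\gamma_t<\infty$ a.s. The number $\mstep\le1$ will be an absolute
constant, specified in Step 4. Fix $\gamma_0$ so small that the event
$\Sigma=\{\sum\gamma_t\le\mstep\}$ has probability at least $1-\eps/2$.

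We shall construct a measurable $g:(0,1)\to[0,1]$ and numbers
$1>h_0>h_1>\cdots>0$ such that, for all $j$,
\begin{equation}\label{order}
g<h_j\ \text{ a.e.\ on }(0,c_j),\qquad g>h_j\ \text{ a.e.\ on }(c_j,1).
\end{equation}
The errors will be $\xi_t=\sigma_tg(U_t)$, and the intended trajectory is
\begin{equation}\label{ideal}
x_t=-\sum_{i=1}^t\gamma_{i-1}\big(e_{i-1}h_{n_{i-1}}+\sigma_ig(U_i)\big).
\end{equation}
By \eqref{order}, the $i$th bracket has sign $s_i$ a.s.

\medskip
\emph{Step 2: separating the positions.} Put $\eps_n=2^{-n}\eps/12$, and
let $\mathbb F=\mathbb Q(u,\gamma_0)$. This field is countable and
contains all $\gamma_t$. Given $h_0,\ldots,h_{n-1}$, call a function $g_n$
\emph{$n$-admissible} if:
\begin{itemize}
\item it vanishes on $(0,c_n]$ and satisfies \eqref{order} for $j<n$;
\item $(c_n,1)$ is divided into finitely many intervals, called cells, on
each of which $g_n$ has a constant value in $(0,1)$, and $(1/2,1)$
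consists of $L\ge2$ cells of equal length;
\item the values on the cells, together with $h_0,\ldots,h_{n-1}$, are
linearly independent over $\mathbb F$.
\end{itemize}
Let $X_t^n$ be given by \eqref{ideal} with $g_n$ in place of $g$, and with
$0$ in place of $h_j$ for $j\ge n$. We claim that if $L$ exceeds a bound
not depending on the values of $g_n$, then there are finite sets
$F_n^+,F_n^-$, a number $\delta_n>0$ and an event $E_n$ with
$\P(E_n)>1-\eps_n$ such that $\dist(F_n^+,F_n^-)\ge5\delta_n$ and, on
$E_n$,
\begin{equation}\label{sep}
X_t^n\in F_n^{e_t}\ \text{ if }n_t=n,\qquad
\dist(X_t^n,F_n^+\cup F_n^-)\ge5\delta_n\ \text{ if }n_t>n .
\end{equation}

Let $\mathcal G$ be generated by all the $\sigma_t$ and $\min\{U_t,1/2\}$.
The sequences $n_t,e_t,\gamma_t$ are $\mathcal G$-measurable. Given
$\mathcal G$, the long steps choose their cells independently and
uniformly among $L$ cells. Call $\gamma_{i-1}$ the weight of step $i$. Let
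$E'$ be the event that each of the first $n+1$ long steps outweighs all
the other long steps in its cell taken together. The conditional mean of
the latter total weight is at most $L^{-1}\sum\gamma_t$. By Markov's
inequality and dominated convergence, $\P(E')\to1$ as $L\to\infty$. Take
$L$ with $\P(E')>1-\eps_n$. On $E'$ the first $n+1$ long steps use
different cells.

The number $X_t^n$ is an $\mathbb F$-linear combination of the cell values
and $h_0,\ldots,h_{n-1}$, and it determines its coefficients. Write
$e^{(j)}$ for the value of $e_t$ while $n_t=j$. On $E'$ there are two
cases.
\begin{itemize}
\item If $n_t>n$, at least $n+1$ cells in $(1/2,1)$ have nonzero
coefficients.
\item If $n_t=n$, exactly $n$ of them do, and the signs of these
coefficients add up to $e^{(1)}+\cdots+e^{(n)}$. Also, the coefficient of
$h_j$ has sign $-e^{(j)}$ for each $j<n$. So $X_t^n$ determines
$e_t=e^{(n)}$ (for $n=0$ it equals $1$).
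\end{itemize}
Thus the values taken by $X_t^n$ on $E'$ in the three situations
$(n_t,e_t)=(n,1)$, $(n_t,e_t)=(n,-1)$ and $n_t>n$ form three disjoint
countable sets. A.s.\ only finitely many $t$ have $n_t=n$. So the first
two sets have finite subsets $F_n^\pm$ for which the first part of
\eqref{sep} holds on a subset of $E'$ of probability greater than
$1-\eps_n$.

By a theorem of L\'evy \cite{Le}, an a.s.\ convergent sum of independent
variables has no atoms if the product of their largest atoms is zero.
Given $\mathcal G$, this applies to $X_\infty^n=\lim_tX_t^n$, since each
long step contributes a term with largest atom $1/L$. Therefore, a.s.\ on
$E'$, the compact set $\{X_t^n:n_t>n\}\cup\{X_\infty^n\}$ misses
$F_n^+\cup F_n^-$. The claim follows for every sufficiently small
$\delta_n$.

\medskip
\emph{Step 3: the noise.} Give the measurable functions $(0,1)\to[0,1]$
the $L^1$ metric. Let $O_n$ be the set of those whose law has all atoms
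smaller than $2c_n$ and gives positive mass to each interval
$(\frac{j}{n+1},\frac{j+1}{n+1})$, $0\le j\le n$. This set is open, since
$L^1$ convergence implies weak convergence of the laws. For
$n=0,1,\ldots$ choose successively:
\begin{enumerate}
\item an $n$-admissible $g_n\in O_n$, with $L$ as large as Step 2
requires, and with $\|g_n-g_{n-1}\|_1\le\rho_{n-1}/2$ if $n\ge1$;
\item $\delta_n$ as in Step 2, with $\delta_0\le1$ and
$\delta_n\le\delta_{n-1}/2$;
\item $\rho_n\in(0,\eps_n\delta_n]$, with $\rho_n\le\rho_{n-1}/2$ if
$n\ge1$, such that the closed ball of radius $\rho_n$ about $g_n$ lies in
$O_n$;
\item a positive
$h_n<\min\{\rho_n/4,\ \delta_n^{n+1},\ \min_{(c_n,1)}g_n\}$ outside the
$\mathbb F$-span of $h_0,\ldots,h_{n-1}$.
\end{enumerate}
To make the first choice for $n\ge1$, give $g_{n-1}$ a value in
$(0,h_{n-1})$ on $(c_n,c_{n-1}]$. This changes it by less than
$\rho_{n-1}/4$. For $n=0$, start with any constant in $(0,1)$ on
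$(c_0,1)$. Next refine the cells, and put the values required by $O_n$ on
a few very short cells. This is possible because \eqref{order} allows any
value in $(0,1)\setminus\{h_0,\ldots,h_{n-1}\}$ on some subinterval of
$(c_n,1/2)$. Finally, perturb the values slightly to make them linearly
independent.

The functions $g_n$ converge in $L^1$ to a function $g$ with
$\|g-g_n\|_1\le\rho_n$. So $g$ belongs to every $O_n$, and its law has no
atoms and has support $[0,1]$. The inequalities \eqref{order} pass to the
limit, and they remain strict a.e.\ because there are no atoms. The errors
$\xi_t=\sigma_tg(U_t)$ are symmetric and satisfy A1--A3.

\medskip
\emph{Step 4: the function $\varphi$.} We have
\[
\sup_t|x_t-X_t^n|\le\sum_i\gamma_{i-1}\big(h_n+|g(U_i)-g_n(U_i)|\big).
\]
On $\Sigma$ we may multiply the $i$th term by
$\I(\gamma_0+\cdots+\gamma_{i-1}\le1)$. Since
$\gamma_0,\ldots,\gamma_{i-1}$ are independent of $U_i$, the resulting sum
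has mean at most $h_n+\rho_n\le2\eps_n\delta_n$. Hence the event
\[
\Omega_0=\Sigma\cap\bigcap_n
\Big(E_n\cap\big\{\sup_t|x_t-X_t^n|\le\delta_n\big\}\Big)
\]
has probability at least $1-\eps/2-3\sum\eps_n=1-\eps$.

Let $K_n^\pm\subset[-2,2]$ be the set of all values that $x_t$ takes on
$\Omega_0$ at times when $n_t=n$ and $e_t=\pm1$. By \eqref{sep}, each of
$K_n^+,K_n^-$ is at distance at least $3\delta_n$ from the other and from
all $K_{n'}^\pm$ with $n'>n$. So the $\delta_n$-neighborhoods of the sets
$K_n^\pm$, $n\ge0$, are pairwise disjoint. By mollification there are
smooth functions $\chi_n^\pm$ that equal $1$ on $K_n^\pm$, vanish outside
its $\delta_n$-neighborhood, and have $j$th derivative bounded by
$C_j\delta_n^{-j}$, with absolute constants $C_j$. Fix a smooth
$\varphi_0$ that vanishes on $[-3,3]$ and equals $x$ for $|x|\ge4$, and put
\[
\varphi=\varphi_0+\sum_{n\ge0}h_n(\chi_n^+-\chi_n^-).
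\]
Since $h_n\le\delta_n^{n+1}$ and $\delta_n\le2^{-n}$, the series converges
uniformly with all its derivatives, and $|\varphi'|\le M_0$ for an
absolute constant $M_0\ge1$. As $S\le1$, assumptions A4--A6 hold with
$\mstep=1/M_0$ and $R=4$.

On $\Omega_0$ we have $\varphi(x_t)=e_th_{n_t}$ and $\gamma_t\le\mstep$
for all $t$. By induction, a.s.\ on $\Omega_0$ the algorithm started from
$x_0=0$ and $\gamma_1=\gamma_0$ has the signs and step sizes of Step 1 and
the trajectory \eqref{ideal}. This trajectory converges because
$\sum\gamma_t<\infty$, and $\varphi(x_t)\to0$. \qed

\section{Proof of Theorem 3}

We follow Section 3, with balls in place of intervals and with
$s_t=y_t/|y_t|$. Put
\[
q(x,e)=\E\sign\langle e,\varphi(x)+\xi_1\rangle,\qquad |e|=1.
\]
By \eqref{slab}, $q$ is continuous, and it is $\alpha$-H\"older in $x$
uniformly in $e$. Changing one factor of the scalar product at a time
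shows that $k$ and $\Lambda$ are $\alpha$-H\"older too. Since the noise
has full support, $|q|<1$.

For the local process we now set $\Gamma_t=\gamma_te^{aq(\pi x_t,s_t)}$.
Then
\[
\Delta_t=b+a\big[\sign\langle s_t,s_{t+1}\rangle
+q(\pi x_{t+1},s_{t+1})-q(\pi x_t,s_t)\big].
\]
The first and third terms in the bracket have the same conditional mean,
and $b+a\E_tq(\pi x_t,s_{t+1})=\Lambda(\pi x_t)$. Hence \eqref{drift} is
replaced by
\begin{equation}\label{driftn}
|\E_t\Delta_t-\Lambda(\pi x_t)|\le C\gamma_t^\alpha .
\end{equation}

\emph{Lemma 1.} For the original process, define $\Delta_t$ by the same
formula without $\pi$. On the event of convergence, $\gamma_t\to0$ as
before, and the computation leading to \eqref{driftn} gives
$\E_t\Delta_t\to\Lambda(x_\infty)$. On that event
$\ln\gamma_t-\sum_{i<t}\Delta_i$ is bounded. The strong law for
martingales gives $t^{-1}\ln\gamma_t\to\Lambda(x_\infty)$, and the rest of
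the proof is unchanged.

\emph{Lemma 2.} Let $Y=\varphi(z)+\xi_1$ and
\[
\Delta(e)=b+a\big[\sign\langle e,Y\rangle+q(z,Y/|Y|)-q(z,e)\big],\qquad
\Phi_\beta(e)=\E\exp(\beta\Delta(e)).
\]
By \eqref{slab} and the continuity of $q$, the function $\Phi_\beta$ is
continuous, and $\E_t\exp(\beta\Delta_t)-\Phi_\beta(s_t)\to0$ as $r\to0$,
uniformly over all states. The variables $\Delta(e)$ are uniformly bounded
and have mean $\Lambda(z)$. They are not constant, because the sign takes
both values and $|q|<1$. So $\max\Phi_\beta<1$ for small $\beta$ if
$\Lambda(z)<0$, and $\min\Phi_\beta>1$ for all $\beta>0$ if
$\Lambda(z)\ge0$. This proves Lemma 2. The proofs of Lemmas 3, 4 and 7 now
apply without change, the last with the given $f$.

\emph{Lemma 6.} Here neither Lemma 5 nor a variation hypothesis is needed.
At a near time $t<\tau$, the point $\pi x_t$ is within $N\Gamma_t$ of $K$,
so $|\Lambda(\pi x_t)|\le C\gamma_t^\alpha$. By \eqref{driftn}, inequality
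\eqref{almost} holds with $\omega_t=C\gamma_t^\alpha$. Then
$\E\sum_{t<\tau}\omega_t<\infty$ by \eqref{green}, and the proof ends as
before.

\emph{Lemma 8.} A control must now make the scalar products of successive
measurements nonzero. Since the support is $\R^n$, the measurements can be
prescribed freely. One step brings $x$ close to any $z\in W$, and then
short measurements of alternating direction reduce $\gamma$.

With these lemmas, the proof of Theorem 1 gives the assertions about
convergence, divergence and rate.

Finally, let $\xi_1$ be a nondegenerate centered Gaussian vector, so that
\eqref{slab} holds with $\alpha=1$. The vectors $\zeta=\xi_1+\xi_2$ and
$\zeta'=\xi_1-\xi_2$ are independent and have the same law, and
$k(v)=\P(|2v+\zeta|>|\zeta'|)$. By Anderson's inequality \cite{A},
$\P(|2v+\zeta|\le\rho)\le\P(|\zeta|\le\rho)$ for all $\rho$. Hence
$k(v)\ge k(0)=1/2$. Also $\inf|\varphi|=0$, because
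$0\le f(x-\varphi(x)/M)\le f(x)-|\varphi(x)|^2/(2M)$ for all $x$.
Therefore $k_*=1/2$, and $\kappa>1/2$ is equivalent to $ud<1$. \qed

\end{document}
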